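\documentclass[letterpaper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,comma,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\mfP}{\mathsf{P}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\home}{\mathrm{h}}
\newcommand{\away}{\mathrm{a}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bk}{\boldsymbol{k}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Point counting and the adjacent categories model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A league table reduces the results of each player to one number, the score.
Szczecinski (2026) showed that this number is a sufficient statistic for the player's skill exactly when all matches award the same total of points and the outcomes obey the adjacent categories model with the points as its slopes.
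We derive this characterization from a single comparison.
If an outcome is worth $p/q$ of a win, obtaining it $q$ times against one opponent earns as much as beating another opponent $p$ times.
Equating the two log-likelihood gradients shows that the log-odds of the outcome are affine in the skill difference, and both conditions can be read from their slopes.
A variant of the argument gives the same conclusion when only the table as a whole is assumed sufficient and the probabilities are only continuous.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

In most leagues a match ends in one of $L$ ordered outcomes, the outcome $y$ earns $\xi_y$ \emph{score-points}, and the standings list the total, or \emph{score}, of every player.
A statistician would instead give each player a skill and let the outcome probabilities depend on the difference of the skills.
The two descriptions fit together when the score is a sufficient statistic.
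\citet[Lemma~1]{Szczecinski26} determined when this happens: the rule must be constant-sum, meaning that $\xi_y+\xi_{L-1-y}$ does not depend on $y$, and the probabilities must be those of the adjacent categories (AC) model with slopes $\xi_y$.
Our aim is to prove this result more simply.

The original proof determines the gradient of the log-likelihood in three stages, by way of a dimension count and four auxiliary functions.
We write down two sets of results that give one player the same score, and we equate their gradients.
That one equation gives the slope of each outcome at each venue, which is all that the theorem asserts.
Comparing results with equal scores is an old device, used by \citet{Buhlmann63} to characterize the Bradley--Terry model \citep{Bradley52} and familiar from derivations of the Rasch model \citep{Fischer95}.
What we contribute is the choice of the pair to be compared.

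Section~\ref{Sec:Model} sets up the problem and contains the characterization (Lemma~\ref{Lem:main}) with its complete proof.
Section~\ref{Sec:Assumptions} examines which assumptions can be relaxed, and Sec.~\ref{Sec:Conclusions} sums up.
The Appendix proves an extension (Proposition~\ref{Prop:joint}) on which Lemma~\ref{Lem:main} does not depend.

\section{Scores, models and sufficiency}\label{Sec:Model}

We keep the setting and the notation of \citet{Szczecinski26}.
There are $M\ge3$ players,\footnote{The bound is implicit in the original proof, whose third stage moves points between different opponents. The statement is false for $M=2$, see Sec.~\ref{Sec:examples}.} and every match has a host and a visitor.
A player's outcome ranges from $0$, which we call a loss, to $L-1\ge1$, which we call a win.
When one side obtains $y$, the other obtains $L-1-y$.

A \emph{schedule} specifies the number $k^\home_{i,j}$ of matches in which $i$ hosts $j$.
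A \emph{record} $\bk$ on that schedule specifies the number $k^\home_{y;i,j}$ of these matches in which the host obtains $y$.

\subsection{Counting the points}\label{Sec:points}

The score-points are rational numbers $0=\xi_0\le\xi_1\le\dots\le\xi_{L-1}=1$.
The score of player $i$ adds up the points earned as the host and as the visitor,
\begin{align}\label{score}
  s_i=\sum_{j\ne i}\sum_y\bigl[\xi_y\,k^\home_{y;i,j}+\xi_{L-1-y}\,k^\home_{y;j,i}\bigr].
\end{align}

\subsection{Outcome probabilities at the two venues}\label{Sec:probabilities}

The skills are $\btheta=(\theta_1,\dots,\theta_M)\in\mathbb{R}^M$, and $z_{i,j}=\theta_i-\theta_j$.
Playing against $j$ at home ($v=\home$) or away ($v=\away$), player $i$ obtains $y$ with probability $\mfP^v_y(z_{i,j})$.
The host and the visitor see the same match, whence the reciprocity $\mfP^\away_{L-1-y}(-z)=\mfP^\home_y(z)$.
The functions $\mfP^\home_y$ are positive and differentiable, so that the log-likelihood has a gradient, and they are not all constant.

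We work with the log-odds of an outcome against a loss,
\begin{align}\label{log.odds}
  \lambda^v_y(z)=\log\frac{\mfP^v_y(z)}{\mfP^v_0(z)},
\end{align}
for which the reciprocity gives
\begin{align}\label{reciprocity}
  \lambda^\away_{L-1-y}(-z)
  =\log\frac{\mfP^\home_y(z)}{\mfP^\home_{L-1}(z)}
  =\lambda^\home_y(z)-\lambda^\home_{L-1}(z).
\end{align}
The matches are independent, so the log-likelihood of a record is
\begin{align}\label{likelihood}
  \mcL=\sum_{i\ne j}\sum_y k^\home_{y;i,j}\log\mfP^\home_y(z_{i,j}).
\end{align}

\subsection{One pair of records identifies the AC model}\label{Sec:main}

As in \citet[Appendix~A]{Szczecinski26}, the score is called \emph{sufficient} if, on every schedule and for every player $i$, we can write
\begin{align}\label{factorization}
  \mcL=Q(s_i,\btheta)+R(\bk,\btheta_{-i}),
\end{align}
where $\btheta_{-i}$ omits $\theta_i$, and the functions $Q$ and $R$ may depend on $i$ and on the schedule.
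In particular, two records with the same schedule and the same $s_i$ have the same gradient $\partial\mcL/\partial\theta_i$ at every $\btheta$.

\begin{lemma}[Characterization of a sufficient score; \citealp{Szczecinski26}]\label{Lem:main}
The score~\eqref{score} is sufficient if and only if
(i)~$\xi_y+\xi_{L-1-y}=1$ for every $y$; and
(ii)~for some real intercepts $\alpha^\home_y$ and some scale $c\ne0$,
\begin{align}\label{AC}
  \mfP^\home_y(z)=\frac{\e^{\alpha^\home_y+c\,\xi_y z}}{D(z)},
  \qquad D(z)=\sum_{l=0}^{L-1}\e^{\alpha^\home_l+c\,\xi_l z},
  \qquad y=0,\dots,L-1.
\end{align}
\end{lemma}

The constant $c$ sets the unit of skill, which sufficiency cannot determine, and it is positive if skill makes a win more likely.
Renaming $c\,\theta_i$ as $\theta_i$, as the original proof also does, makes the slopes equal to the score-points.

\begin{proof}
Suppose that the score is sufficient, and put $c=\dot\lambda^\home_{L-1}(0)$, the dot denoting the derivative.
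Fix an outcome $y$ and a venue $v$, and write $\xi_y=p/q$ with integers $p\ge0$ and $q\ge1$.
Let player~1 meet player~2 at the venue $v$ in $q$ matches and host player~3 in $p$ matches.
Consider two records, listed by the outcomes of player~1:
\begin{center}
\begin{tabular}{lccc}
\hline
 & $q$ matches against 2 & $p$ matches against 3 & $s_1$\\
\hline
record A & all $y$ & all losses & $q\,\xi_y=p$\\
record B & all losses & all wins & $p$\\
\hline
\end{tabular}
\end{center}
The scores agree, so the difference of the log-likelihoods,
\begin{align}\label{comparison}
  \mcL_{\mathrm A}-\mcL_{\mathrm B}
  =q\,\lambda^v_y(\theta_1-\theta_2)-p\,\lambda^\home_{L-1}(\theta_1-\theta_3),
\end{align}
has zero partial derivative in $\theta_1$.
At the point $(\theta_1,\theta_2,\theta_3)=(z,0,z)$ this says that $q\,\dot\lambda^v_y(z)=p\,c$.
As $z$ is arbitrary,
\begin{align}\label{affine}
  \lambda^v_y(z)=\alpha^v_y+c\,\xi_y z,
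  \qquad\text{where }\alpha^v_y=\lambda^v_y(0).
\end{align}
For $v=\home$, exponentiating and normalizing gives \eqref{AC}, and $c\ne0$ because the probabilities are not all constant.
This is~(ii).
By \eqref{affine}, the slopes of the two sides of \eqref{reciprocity} are $-c\,\xi_{L-1-y}$ and $c\,\xi_y-c$, and equating them gives~(i).

Conversely, (i) gives $\xi_y z_{i,j}=\xi_y\theta_i+\xi_{L-1-y}\theta_j-\theta_j$.
Substituting \eqref{AC}, with any intercepts, into \eqref{likelihood} and using \eqref{score}, we get
\begin{align}\label{exp.family}
  \mcL=c\sum_i s_i\theta_i
  -\sum_{i\ne j}k^\home_{i,j}\bigl[c\,\theta_j+\log D(z_{i,j})\bigr]
  +\sum_{i\ne j}\sum_y k^\home_{y;i,j}\,\alpha^\home_y .
\end{align}
The middle sum depends only on the schedule and the skills, and the only term outside it that contains $\theta_i$ is $c\,s_i\theta_i$.
Hence \eqref{factorization} holds for every $i$.
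\end{proof}

\paragraph{The football rule.}
With three points for a win and one for a draw, the two records trade three draws for one win.
The log-odds of a draw against a loss therefore have the slope $c/3$ at both venues.
But the visitor's odds of a draw against a loss are the host's odds of a draw against a win, so by \eqref{reciprocity} the visitor's slope is also $c-c/3$.
The two values agree only for $c=0$, that is, when skill plays no role.

\subsection{Relation to other proofs}\label{Sec:related}

The only earlier proof of Lemma~\ref{Lem:main} that we know is in \citet[Appendix~A]{Szczecinski26}.
It first considers all the integer changes of the counts that preserve the score against one opponent at one venue.
A rational basis and a dimension count then show that the derivative of $\log\mfP^v_y(z)$ has the form $c^v(z)\xi_y+u^v(z)$, with two unknown functions for each venue.
Next, the reciprocity becomes a functional equation in these four functions, whose analysis yields~(i).
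Last, a second family of changes, across opponents and venues, shows that $c^\home$ and $c^\away$ are one constant.

From that proof we retain the use of score-preserving changes and the observation that (i) originates in the reciprocity.
The saving comes from measuring every outcome against one reference, a home win over an equally skilled third player.
The factor $c$ is then a single number from the start, so the dimension count, the unknown functions and the second family of changes are not needed, and the functional equation reduces to a comparison of two slopes.

For binary outcomes, the characterization of \citet{Buhlmann63} follows from reversing a cycle of three wins, see \citet[Sec.~2.4]{Hamilton23}; we borrow this step in the Appendix.
\citet{Andersen77} treats the corresponding question for questionnaires with several response categories.
The converse \eqref{exp.family} is the usual exponential-family computation, and models of this form with more than two outcomes appear, for example, in \citet{Davidson70} and \citet{Whelan21}.

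\section{Relaxing the assumptions}\label{Sec:Assumptions}

\subsection{When only the whole table is sufficient}\label{Sec:joint}

Definition~\eqref{factorization} concerns one player at a time.
The classical requirement, used by \citet{Buhlmann63}, concerns the vector of all the scores: on every schedule,
\begin{align}\label{joint}
  \mcL=Q(s_1,\dots,s_M,\btheta)+R(\bk).
\end{align}
This asks for less, since the gradient in $\theta_i$ may now involve the scores of the other players.
It nevertheless admits no further models.

\begin{proposition}[Sufficiency of the table]\label{Prop:joint}
In the setting of Sec.~\ref{Sec:Model}, replace the differentiability of the $\mfP^\home_y$ by continuity.
Then each of the requirements \eqref{factorization} and \eqref{joint} is equivalent to the pair of conditions (i) and~(ii) of Lemma~\ref{Lem:main}.
\end{proposition}

\begin{proof}
The argument is given in Appendix~\ref{App:joint}.
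\end{proof}

\subsection{Two assumptions that must stay}\label{Sec:examples}

The records A and B use a third player and a rational $\xi_y$.
The lemma itself fails without either of them.

\paragraph{Three players.}
Take $M=L=2$ and $\mfP^\home_1(z)=\Phi(z)$, the standard normal distribution function.
Then $\mcL=s_1\log\Phi(z_{1,2})+s_2\log\Phi(-z_{1,2})$, and the schedule fixes $s_1+s_2$.
The score is thus sufficient, although the model is not logistic.

\paragraph{Rational score-points.}
Take $L=3$ and an irrational $\xi_1\in(0,1)$.
A player's score then determines the number of draws and the number of wins, and hence also the score under the rule $(0,\tfrac12,1)$.
It is therefore sufficient in the AC model with the slopes $(0,\tfrac12,1)$, although $2\xi_1\ne1$.

\section{Conclusions}\label{Sec:Conclusions}

We have revisited the characterization, due to \citet{Szczecinski26}, of the points rules and outcome models for which the score is sufficient.
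Two things emerge:
\begin{itemize}
\item Trading $q$ outcomes worth $p/q$ against one opponent for $p$ wins against another determines the slopes of all the log-odds. The AC form and the constant-sum condition both follow from these slopes (Lemma~\ref{Lem:main}).
\item The characterization survives when sufficiency is required only of the whole table and the probabilities are only continuous (Proposition~\ref{Prop:joint}), but it needs three players and rational score-points.
\end{itemize}
All of this presumes that the skills act through their difference.
If they need not, probabilities proportional to $\exp(\alpha_y+\xi_y\theta_i+\xi_{L-1-y}\theta_j)$ make the score sufficient under any rule, and \citet{Hamilton21} use a model of this kind for rugby.

\appendix
\section{Proof of Proposition~\ref{Prop:joint}}\label{App:joint}

Conditions (i) and (ii) give \eqref{exp.family}, which has both of the forms \eqref{factorization} and \eqref{joint}.
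For the other direction, take two records on one schedule that produce the same table $(s_1,\dots,s_M)$.
The difference of their log-likelihoods does not depend on $\btheta$: this is immediate from \eqref{joint}, and it follows from \eqref{factorization} by changing one skill at a time.
We apply this fact twice, writing $r^v_y(z)=\lambda^v_y(z)-\lambda^v_y(0)$.

First, let 1 host 2, 2 host 3, and 1 host 3, once each, and compare the hosts' outcomes $(L-1,L-1,0)$ with $(0,0,L-1)$.
In both records each of the three players has one win and one loss.
The difference $\lambda^\home_{L-1}(z_{1,2})+\lambda^\home_{L-1}(z_{2,3})-\lambda^\home_{L-1}(z_{1,3})$ thus equals its value at $\btheta=\boldsymbol{0}$, which means that
\[
  r^\home_{L-1}(z)+r^\home_{L-1}(z')=r^\home_{L-1}(z+z')
  \qquad\text{for all } z,z'.
\]
With $c=r^\home_{L-1}(1)$, additivity gives $r^\home_{L-1}(z)=cz$ for rational $z$, and continuity extends this to all $z$.
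By \eqref{reciprocity} at $y=0$, we also have $r^\away_{L-1}(z)=cz$.

Second, fix $v$ and $y$, and write $\xi_y=p/q$ with integers $0\le p\le q$, $q\ge1$.
Let players 1 and 3 each play $q$ matches against player~2, both at the venue $v$.
In one record, player~1 always obtains $y$, while player~3 has $p$ wins and $q-p$ losses.
In the other, players 1 and 3 exchange their results.
Each of them scores $p$ in both records, and player~2 collects the same outcomes in both, so the tables agree.
The log-likelihoods differ by $F(z_{1,2})-F(z_{3,2})$, where $F=q\lambda^v_y-p\lambda^v_{L-1}$.
Hence $F$ is constant, and so $r^v_y(z)=\xi_y\,r^v_{L-1}(z)=c\,\xi_y z$.

This is \eqref{affine}, from which (i) and (ii) follow as in the proof of Lemma~\ref{Lem:main}.\qed

\end{document}
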